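\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{C_{\mathrm{WLRA}}}
\newcommand{\op}{\mathrm{op}}

\title{Online Weighted Low-Rank Approximation via\\ Least Squares and Grid Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online weighted low-rank approximation (WLRA), where a learner commits to a $k$-dimensional subspace of $\R^d$ and then pays the weighted reconstruction error of the next data point. Gogate, Lu, Woodruff, and Zhou showed that multiplicative weights over a grid with resolution of order $T^{-1/4}$ achieves regret of order $\sqrt{T\log T}$ against the best fixed subspace. Their analysis bounds the second derivative of the loss along geodesics of the Grassmannian. We give a short, elementary proof of their theorem, for the same algorithm and with the same running time. Once the reconstruction coefficients of the optimal subspace are held fixed, its basis solves a linear least-squares problem, and the Pythagorean identity bounds the cost of rounding that basis to the grid. The resulting estimate is linear rather than quadratic in the condition number of the weights, so a coarser grid also suffices.
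\end{abstract}

\section{Introduction}

High-dimensional data can often be summarized by a few latent directions, and low-rank approximation is the standard tool for finding them. When some measurements are more reliable than others, it is natural to weight the errors accordingly. This gives \emph{weighted low-rank approximation} (WLRA)~\cite{GZ79,SJ03}, which is NP-hard already for rank one~\cite{GG11}. A further difficulty arises when the data arrive over time, since the directions must then be chosen before the points they will represent are known.

Formally, in \emph{online} WLRA the learner picks a $k$-dimensional subspace of $\R^d$ on each round $t=1,\ldots,T$, specified by a basis matrix $X_t\in\R^{d\times k}$. It then receives a point $x_t$ and a weight matrix $W_t$, and pays $\ell_t(X_t)$, where
\[
  \ell_t(X):=\min_{a\in\R^k}\bigl\|W_t^{1/2}(x_t-Xa)\bigr\|_2^2 .
\]
Its \emph{regret} is the amount by which its total loss exceeds that of the best single subspace.

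One can obtain low regret by running the Multiplicative Weights Update Algorithm (MWUA) on a grid of subspaces, and the running time then depends on how fine the grid must be. A Lipschitz estimate asks for resolution $T^{-1/2}$. Gogate, Lu, Woodruff, and Zhou~\cite[Theorem~4.1]{GLWZ26} proved that resolution $T^{-1/4}$ is enough, because the total loss grows at most quadratically away from its minimizer. To show this, they join two subspaces by a principal-angle geodesic, differentiate the weighted normal equations along it, and bound the second derivative of the loss. They then convert between principal angles, projector distances, and grid coordinates. This raises the question we address: does the quadratic estimate need any of this geometry?

We show that it does not. The derivative calculation tracks how the best coefficient vector $a$ changes as the subspace moves. An upper bound on the loss, however, may use any coefficient vector, so we keep the ones belonging to the optimal subspace. What remains is a quadratic polynomial in the entries of the basis, and its linear term vanishes by optimality.

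\textbf{Paper organization.}
Section~\ref{sec:contributions} describes what is new. Section~\ref{sec:wlra} gives the algorithm and states the theorem. Appendix~\ref{app:related} discusses earlier work, Appendix~\ref{app:prelim} fixes notation, and Appendix~\ref{app:proof} contains the complete proof.

\section{Our Contributions}
\label{sec:contributions}

Our subject is Theorem~4.1 of~\cite{GLWZ26}, which Appendix~D of that paper calls the main theorem. We do not revisit its separate results on $k$-means, $(1+\varepsilon)$ comparators, the Fantope, or hardness.

\textbf{Quadratic rounding error via least squares.}
We prove the quadratic estimate by expanding one square (Lemma~\ref{lem:rounding}). This replaces the geodesic, the derivative bounds, and the Taylor expansion of~\cite[Lemma~D.6]{GLWZ26}. Since our estimate is stated for the matrix entries that are rounded, the projector stability and radius bounds of~\cite[Lemmas~D.2 and~D.3]{GLWZ26} are not needed either. The proof never measures a distance between subspaces.

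\textbf{A short proof of the exact-comparator theorem.}
Apart from this estimate, we use two classical facts that also appear in~\cite{GLWZ26}: the existence of a bounded basis and the regret bound for MWUA. We include proofs of both. Together they give the theorem for the original algorithm, with non-diagonal weights and the original running time (Theorem~\ref{thm:main}(i)).

\textbf{A coarser grid.}
Our estimate depends on the condition number $\kappa$ of the weights through $\kappa$ instead of $\kappa^2$. Retuning the grid keeps the same asymptotic regret and lowers the factor $\kappa^{k(d-k)}$ in the running time to $\kappa^{k(d-k)/2}$ (Theorem~\ref{thm:main}(ii)).

\section{Online Weighted Low-Rank Approximation}
\label{sec:wlra}

We work under the assumptions of~\cite{GLWZ26}. The stream is oblivious, $1\le k<d$, and
\[
  \|x_t\|_2\le1,\qquad \mu I_d\preceq W_t\preceq WI_d,\qquad 0<\mu\le W .
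\]
Put $\kappa=W/\mu$ and $n=k(d-k)$. The loss $\ell_t(X)$ depends only on the column span of $X$, and the benchmark is
\[
  \OPT:=\min_{X\in\R^{d\times k},\ \operatorname{rank}X=k}F(X),
  \qquad\text{where}\qquad F(X):=\sum_{t=1}^T\ell_t(X).
\]
Running times refer to exact real arithmetic in which exponentiating a scalar and sampling from a finite distribution are primitive operations.

\subsection{Grid Experts for Online WLRA}

For an integer $q\ge1$, divide $[-1,1]$ into $q$ equal intervals and let $S_q$ be the set of their midpoints. An \emph{expert} is a $d\times k$ matrix in which some $k$ rows form $I_k$ and the other $n$ entries lie in $S_q$. The set $\mathcal E_q$ of experts has size $N=\binom dk q^n$, and every expert has rank $k$.

\begin{algorithm}[H]
\caption{Grid MWUA for online WLRA}
\label{alg:grid}
\begin{algorithmic}[1]
\State Set $\eta=\sqrt{8\log N/T}$, and set $w_1(X)=1$ for every $X\in\mathcal E_q$.
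\For{$t=1,\ldots,T$}
  \State Draw $X_t\in\mathcal E_q$ with probability proportional to $w_t(X_t)$ and play its column span.
  \State Receive $(x_t,W_t)$, and set $w_{t+1}(X)=w_t(X)\exp(-\eta\,\ell_t(X)/W)$ for every $X\in\mathcal E_q$.
\EndFor
\end{algorithmic}
\end{algorithm}

With the choice
\begin{equation}
\label{eq:original}
  q=2^L,\qquad L=\bigl\lceil\log_2\bigl(\kappa\sqrt{2n}\,T^{1/4}\bigr)\bigr\rceil,
\end{equation}
this is exactly Algorithm~4 of~\cite{GLWZ26}. That algorithm is described through a tree of regions, but the tree is fixed before the first round. Its leaf representatives are the matrices in $\mathcal E_q$, they start with equal weights, and they are updated by the rule above.

\subsection{Analysis}

The analysis has three steps, which are carried out in Appendix~\ref{app:proof}. First, an optimal subspace has a basis $X^\star$ that contains $I_k$ and has entries in $[-1,1]$. Rounding it gives an expert $X^\star+E$ with $\|E\|_F^2\le n/q^2$. Second, if $a_t$ is the best coefficient vector for $X^\star$ on round $t$, then
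\[
  F(X^\star+E)
  \le\sum_{t=1}^T\bigl\|W_t^{1/2}\bigl(x_t-(X^\star+E)a_t\bigr)\bigr\|_2^2
  =\OPT+\sum_{t=1}^T\bigl\|W_t^{1/2}Ea_t\bigr\|_2^2 ,
\]
where the equality is the Pythagorean identity for least squares. Since $\|a_t\|_2^2\le\kappa$, rounding costs at most $W\kappa nT/q^2$. Third, MWUA competes with the rounded expert.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
Let $n=k(d-k)$. For every integer $q\ge1$, Algorithm~\ref{alg:grid} runs in total time $O\bigl(T(2q)^nd^2k\bigr)$ and satisfies
\[
  \Ex\sum_{t=1}^T\ell_t(X_t)-\OPT
  \le\frac{W\kappa nT}{q^2}+W\sqrt{\frac{nT\log(2q)}{2}} .
\]
In particular, its expected regret is $O\bigl(W\sqrt{nT\log(\kappa nT)}\bigr)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $q$ is given by~\eqref{eq:original}, and the time is $O\bigl(T\,(4\kappa\sqrt{2n}\,T^{1/4})^n\,d^2k\bigr)$;
\item[(ii)] $q=\lceil\sqrt\kappa\,(nT)^{1/4}\rceil$, and the time is $O\bigl(T\,(4\sqrt\kappa\,(nT)^{1/4})^n\,d^2k\bigr)$.
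\end{enumerate}
\end{restatable}

Case~(i) is Theorem~4.1 of~\cite{GLWZ26}. The time bound in case~(ii) is smaller by a factor of $(4\kappa^2n)^{n/4}$, although it is still exponential in $n$.

\section*{AI Disclosure}

This paper, including its proofs, was written by the AI model Claude. It has not been independently reviewed.

\appendix

\section{Related Work}
\label{app:related}

\textbf{Online WLRA and online $k$-means.}
The closest work is~\cite{GLWZ26}. The algorithm, the statement of Theorem~\ref{thm:main}(i), and the plan of combining MWUA with a quadratic estimate at the optimum are all due to its authors. Our contribution is the proof of that estimate and its sharper form. Their paper builds on Cohen-Addad, Guedj, Kanade, and Rom~\cite{CGKR21}, who obtained $\widetilde O(\sqrt T)$ regret for online $k$-means from a grid of width $T^{-1/4}$. For $k$-means, the quadratic rounding error has a familiar explanation: with the clusters held fixed, moving a center away from its centroid by $e$ adds $\|e\|_2^2$ to the average cost in that cluster. Lemma~\ref{lem:rounding} is the analogue for WLRA, with coefficient vectors in the role of cluster assignments.

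\textbf{Alternating least squares and variable projection.}
Fixing one factor of a weighted low-rank model leaves a linear least-squares problem in the other. This observation underlies the alternating method of Gabriel and Zamir~\cite{GZ79}, and we use it as a tool of analysis. It is also standard that a pointwise minimum of functions inherits their common one-sided curvature bound~\cite{CS04}. Variable projection instead eliminates one factor and differentiates what is left~\cite{GP73}, which for WLRA leads to calculus on the Grassmannian~\cite{MMH03}. The argument in~\cite{GLWZ26} is of this second kind.

\textbf{Maximum-volume bases.}
Maximizing a determinant to obtain bounded coordinates goes back to Auerbach. Lemma~\ref{lem:basis} is the matrix form of this idea; see Knuth~\cite{Knu85} and, in online learning, the barycentric spanners of Awerbuch and Kleinberg~\cite{AK08}. The same argument appears in~\cite[Lemma~D.1]{GLWZ26}.

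\textbf{Online learning with experts.}
The form of MWUA used here comes from~\cite{LW94,FS97}. Lemma~\ref{lem:mwua} and its proof are the textbook ones~\cite[Theorem~2.2]{CL06}.

\section{Preliminaries}
\label{app:prelim}

\textbf{Notation.}
For a set $J$ of row indices, $X[J]$ denotes the submatrix of $X$ formed by those rows. The operator and Frobenius norms satisfy $\|E\|_\op\le\|E\|_F$. Logarithms are natural unless marked otherwise, and a logarithm inside $O(\cdot)$ is read as being at least $1$. On round $t$ we use the inner product $\langle u,v\rangle_t=u^\top W_tv$, whose norm satisfies
\[
  \mu\|v\|_2^2\le\|v\|_t^2\le W\|v\|_2^2 .
\]

\textbf{Weighted reconstruction loss.}
The definition $\ell_t(X)=\min_a\|x_t-Xa\|_t^2$ makes sense for every $X\in\R^{d\times k}$, and taking $a=0$ shows that $0\le\ell_t(X)\le W$. If $X$ has rank $k$, the minimizer is
\begin{equation}
\label{eq:normal}
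  a=(X^\top W_tX)^{-1}X^\top W_tx_t .
\end{equation}
Thus $F$ is continuous on the compact set of matrices with orthonormal columns, so the minimum $\OPT$ is attained. The columns of an arbitrary $d\times k$ matrix lie in some $k$-dimensional subspace, and therefore
\begin{equation}
\label{eq:global}
  F(X)\ge\OPT\qquad\text{for every }X\in\R^{d\times k}.
\end{equation}

\textbf{Hoeffding's lemma.}
If a random variable $Z$ takes values in $[0,1]$, then $\Ex e^{-\eta Z}\le\exp(-\eta\,\Ex Z+\eta^2/8)$ for every real $\eta$~\cite{Hoe63}. Beyond basic linear algebra, this is the only result that we use without proof.

\section{Least-Squares Rounding for Exact-Comparator Online WLRA}
\label{app:proof}

This appendix proves Theorem~\ref{thm:main}. We choose a basis of the optimal subspace, bound the cost of perturbing it, and compare the learner with the rounded basis.

\subsection{Choosing a basis}

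The first lemma places a basis of every subspace within the range of the grid.

\begin{lemma}[Bounded basis]
\label{lem:basis}
Every $k$-dimensional subspace of $\R^d$ has a basis matrix $X\in[-1,1]^{d\times k}$ with $X[J]=I_k$ for some set $J$ of $k$ rows.
\end{lemma}

\begin{proof}
Start from any basis matrix $B$, let $J$ maximize $|\det B[J]|$, and put $X=B\,B[J]^{-1}$. Then $X[J]=I_k$. By Cramer's rule, $X_{ij}=\det B'/\det B[J]$, where $B'$ is $B[J]$ with its $j$th row replaced by the $i$th row of $B$. The choice of $J$ gives $|X_{ij}|\le1$.
\end{proof}

\subsection{Rounding with fixed coefficients}

The next lemma is the new step. Its hypothesis on $\|X^\star a\|_2$ holds whenever $X^\star[J]=I_k$, because $a$ is then a subvector of $X^\star a$.

\begin{lemma}[Quadratic rounding error]
\label{lem:rounding}
Suppose that $F(X^\star)=\OPT$ and that $\|X^\star a\|_2\ge\|a\|_2$ for all $a\in\R^k$. Then for every $E\in\R^{d\times k}$,
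\[
  F(X^\star+E)\le\OPT+W\kappa T\,\|E\|_\op^2 .
\]
\end{lemma}

\begin{proof}
Let $a_t$ minimize $\|x_t-X^\star a\|_t$. Then $X^\star a_t$ is an orthogonal projection of $x_t$ with respect to $\langle\cdot,\cdot\rangle_t$, so
\[
  \mu\|a_t\|_2^2\le\mu\|X^\star a_t\|_2^2\le\|X^\star a_t\|_t^2\le\|x_t\|_t^2\le W .
\]
Hence $\|a_t\|_2^2\le\kappa$, and so $\|Ea_t\|_t^2\le W\kappa\|E\|_\op^2$.

Now use the same coefficients $a_t$ for the matrix $X^\star+sE$, where $s$ is any real number. By~\eqref{eq:global},
\begin{align*}
  \OPT\le F(X^\star+sE)
  &\le\sum_{t=1}^T\|x_t-X^\star a_t-sEa_t\|_t^2\\
  &=\OPT-2s\sum_{t=1}^T\langle x_t-X^\star a_t,Ea_t\rangle_t
    +s^2\sum_{t=1}^T\|Ea_t\|_t^2 .
\end{align*}
The last expression is a polynomial in $s$ that takes its minimum at $s=0$, so its linear coefficient is zero. Setting $s=1$ proves the lemma.
\end{proof}

\subsection{Multiplicative weights}

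It remains to compare the learner with a fixed expert.

\begin{lemma}[MWUA regret]
\label{lem:mwua}
For every $X\in\mathcal E_q$, Algorithm~\ref{alg:grid} satisfies
\[
  \Ex\sum_{t=1}^T\ell_t(X_t)\le F(X)+W\sqrt{\frac{T\log N}{2}} .
\]
\end{lemma}

\begin{proof}
The stream is oblivious, so the weights do not depend on the learner's draws. Let $\Omega_t$ be the sum of the weights $w_t$. Then $\Omega_1=N$ and $\Omega_{t+1}=\Omega_t\,\Ex e^{-\eta\ell_t(X_t)/W}$. Applying Hoeffding's lemma on each round gives
\[
  e^{-\eta F(X)/W}=w_{T+1}(X)\le\Omega_{T+1}
  \le N\exp\Bigl(-\frac{\eta}{W}\,\Ex\sum_{t=1}^T\ell_t(X_t)+\frac{\eta^2T}{8}\Bigr).
\]
Take logarithms, multiply by $W/\eta$, and use $(\log N)/\eta+\eta T/8=\sqrt{(T\log N)/2}$.
\end{proof}

\subsection{Combining the three steps}

\mainthm*

\begin{proof}
Apply Lemma~\ref{lem:basis} to an optimal subspace to obtain $X^\star$ and $J$. Round each of the $n$ entries outside the rows $J$ to a nearest point of $S_q$, which moves it by at most $1/q$. The result is an expert $X^\star+E$ with $\|E\|_\op^2\le\|E\|_F^2\le n/q^2$. Lemmas~\ref{lem:mwua} and~\ref{lem:rounding} give
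\[
  \Ex\sum_{t=1}^T\ell_t(X_t)
  \le F(X^\star+E)+W\sqrt{\frac{T\log N}{2}}
  \le\OPT+\frac{W\kappa nT}{q^2}+W\sqrt{\frac{T\log N}{2}} .
\]
Since $\binom dk\le2^{d-1}\le2^n$, we have $N\le(2q)^n$, and the regret bound follows. Each round evaluates $N$ losses, at a cost of $O(d^2k)$ each by~\eqref{eq:normal}. This dominates the other work, so the total time is $O(T(2q)^nd^2k)$.

In case~(i), $\kappa\sqrt{2n}\,T^{1/4}\le q\le2\kappa\sqrt{2n}\,T^{1/4}$. In case~(ii), $\sqrt\kappa\,(nT)^{1/4}\le q\le2\sqrt\kappa\,(nT)^{1/4}$. In both cases, the lower bound on $q$ gives $W\kappa nT/q^2\le W\sqrt{nT}$, while the upper bound gives $\log(2q)=O(\log(\kappa nT))$ and the stated running time.
\end{proof}

\begin{remark}[Comparison with the geodesic estimate]
Although the theorem does not need it, Lemma~\ref{lem:rounding} also implies the projector estimate of~\cite{GLWZ26}. Let $X^\star$ be an orthonormal basis of an optimal subspace, let $P^\star$ be the orthogonal projector onto that subspace, and let $P$ be any rank-$k$ orthogonal projector. For $E=(P-P^\star)X^\star$, the columns of $X^\star+E=PX^\star$ lie in the range of $P$. The total loss of that range therefore exceeds $\OPT$ by at most
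\[
  W\kappa T\,\|P-P^\star\|_\op^2 ,
\]
compared with the bound $\frac{3\pi^2}{2}W\kappa^2T\,\|P-P^\star\|_F^2$ of~\cite[Lemma~D.6]{GLWZ26}.
\end{remark}

\end{document}
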